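# Exact Error Rates of LeTCC and BACC for Locally Smooth Functions with Independent Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** General coded computing approximates a function on a batch of inputs from the results of the servers that respond in time. Suppose that each of $N$ servers straggles independently with probability $p$. The known bounds on the mean squared error are $\mathcal O(N^{-3}\log^3N)$ for Learning Theoretic Coded Computing (LeTCC) and $\mathcal O(N^{-2}\log^4N)$ for Berrut Approximate Coded Computing (BACC). We determine the leading term of the expected error of both schemes, for a fixed batch, fixed $p$, and quasi-uniform or Chebyshev decoder points.

For LeTCC, assume that the function is locally bounded and has a third-order Taylor expansion at the inputs, and that the smoothing parameters tend to zero. The expected error is then $\Theta(N^{-6}+\lambda_{\rm dec}^{3/2}+\lambda_{\rm enc}^2)$, unless certain explicit coefficients all vanish. For BACC, it is $\Theta(N^{-2})$ for every locally Lipschitz function that is $C^2$ near the inputs and not constant on the batch. We also prove high-probability bounds for finite $N$, which remove the factors of $\log N$ under the hypotheses of the earlier theorems.

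## I. Introduction

Coded computing protects a distributed computation from *stragglers*, the servers that miss their deadline, by giving the servers redundant combinations of the data. The classical constructions recover polynomials and matrix products exactly once enough servers have answered [1], [2].

Many workloads, such as neural network inference, have no such algebraic structure but tolerate small errors. *General coded computing* serves these workloads. It passes a curve through the inputs, lets the servers evaluate the function along the curve, and fits a second curve to the returned values. BACC [3] uses rational interpolants for the two curves, and LeTCC [4] uses smoothing splines.

Moradi and Maddah-Ali [5] studied both schemes when each of $N$ servers straggles independently with probability $p$. For functions with bounded first and second derivatives, they proved high-probability bounds of $\mathcal O(N^{-3}\log^3N)$ for LeTCC and $\mathcal O(N^{-2}\log^4N)$ for BACC. The later treatment [6] obtains $\mathcal O(N^{-3}\log^3N)$ for the expected error of the spline scheme. These are the best published rates we know for the two schemes in this model. Borah, Harshan and Lalitha [7] bound the error of a cubic spline decoder when the composition of the function and the encoder is $C^4$. That assumption generally fails for the LeTCC encoder.

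These results are upper bounds. How fast do the two schemes really converge, and what limits them?

In this paper, we answer these questions for a fixed batch, fixed $p$, and regularly spaced decoder points, including Chebyshev points.

- **LeTCC.** For a locally bounded function with a third-order expansion at the inputs, the expected error has exact order $N^{-6}$, provided that an explicit coefficient is nonzero and the smoothing parameters are small enough. This doubles the known exponent. The limit comes from the encoder, whose third derivative jumps at exactly the points where the decoder is evaluated.
- **BACC.** For a locally Lipschitz function that is $C^2$ near the inputs and not constant on the batch, the expected error has exact order $N^{-2}$.
- **The earlier hypotheses.** For functions with two bounded derivatives, we remove $\log N$ from both theorems of [5]. With the interpolating spline encoder, the LeTCC rate becomes $o(N^{-4})$.

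The smoothness conditions in the first two results concern only the inputs or their neighborhoods. They therefore hold for ReLU networks on almost every batch.

We use several ideas from approximation theory. Our localization lemma adapts Matveev's energy argument, as developed by Hangelbroek, Narcowich and Ward [8] and, for nonuniform points, by Hangelbroek [9]. The gain from extra smoothness is a form of superconvergence [10]. Krieg and Sonnleitner [11] showed that the average hole in a random sample, instead of the largest one, can govern the error. For Berrut's interpolant, we use the quotient form of the error from Floater and Hormann [12]. Mascarenhas [13] described its asymptotic error at deterministic equispaced points.

Section II recalls the two schemes, and Section III states the model. The results are in Section IV and the main ideas are in Section V. Appendix A contains the complete proofs.

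**Notations:** We write $[n]=\{1,\dots,n\}$ and $\Omega=[-1,1]$. The Euclidean norm is $\|\cdot\|$, and $Df$ is the Jacobian of $f$. The space $\mathcal H^2$ consists of the scalar or vector functions on $\Omega$ with two square-integrable derivatives. For a random vector $X$, we put $\|X\|_r=(\mathrm E\|X\|^r)^{1/r}$. A function $f$ has an *expansion of order $s$* at $x$ if there is a polynomial map $\Pi$ of degree at most $s$ with $\Pi(x)=f(x)$ and $f(y)=\Pi(y)+o(\|y-x\|^s)$.

## II. Preliminaries

### A. Coded Computing with Stragglers

A master node wants $f(x_1),\dots,f(x_K)$, where $f:\mathbb R^d\to\mathbb R^m$ and $K\ge2$. It fixes encoder points $-1<\alpha_1<\dots<\alpha_K<1$ and decoder points $-1\le\beta_1<\dots<\beta_N\le1$. The computation has three steps.

1. **Encoding:** The master builds a curve $u_{\rm enc}$ with $u_{\rm enc}(\alpha_k)\approx x_k$ and sends $u_{\rm enc}(\beta_n)$ to server $n$.
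2. **Computing:** Server $n$ evaluates $g(\beta_n)$, where $g:=f\circ u_{\rm enc}$.
3. **Decoding:** Let $\mathcal F$ be the set of responding servers, and let $T=\{\beta_n:n\in\mathcal F\}=\{t_1<\dots<t_{|\mathcal F|}\}$. We call these points *survivors*. The master fits $u_{\rm dec}$ to the values of $g$ on $T$ and outputs $\hat f(x_k)=u_{\rm dec}(\alpha_k)$.

### B. The Two Frameworks

BACC uses Berrut's interpolant, which has no real poles [14]:
$$u_{\rm enc}(z)=\frac{\sum_k\frac{(-1)^k}{z-\alpha_k}x_k}{\sum_k\frac{(-1)^k}{z-\alpha_k}},\qquad u_{\rm dec}(z)=\frac{\sum_i\frac{(-1)^i}{z-t_i}g(t_i)}{\sum_i\frac{(-1)^i}{z-t_i}}.\tag{1}$$
The decoder signs alternate along the survivors.

In LeTCC, the encoder and the decoder minimize over $u\in\mathcal H^2$, respectively,
$$\frac1K\sum_{k}\|u(\alpha_k)-x_k\|^2+\lambda_{\rm enc}\int_\Omega\|u''\|^2,\qquad \frac1{|\mathcal F|}\sum_{t\in T}\|u(t)-g(t)\|^2+\lambda_{\rm dec}\int_\Omega\|u''\|^2.\tag{2}$$
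A zero parameter means interpolation with the least $\int\|u''\|^2$. Each minimizer is linear in its data and is a natural cubic spline [15]. That is, it is $C^2$, cubic between consecutive data sites, and affine beyond the extreme sites.

A decoder with too few results (none for BACC, fewer than two for LeTCC) outputs zero.

## III. Problem Formulation

The servers straggle independently with probability $p\in(0,1)$, and $q=1-p$. As in [5], the error is
$$\mathcal L_{\mathcal F}=\frac1K\sum_{k=1}^K\|\hat f(x_k)-f(x_k)\|^2.$$
With $\beta_0=-1$ and $\beta_{N+1}=1$, put
$$\Delta_{\max}=\max_{0\le n\le N}(\beta_{n+1}-\beta_n),\qquad\Delta_{\min}=\min_{1\le n<N}(\beta_{n+1}-\beta_n).$$

We call the decoder points *regular* if there are constants $B\ge1$ and $0<r_0<\min_k(1-|\alpha_k|)$ such that, for all large $N$:

- $\Delta_{\max}\le B/N$ and $\Delta_{\min}\ge1/(BN^2)$;
- each decoder point within $r_0$ of some $\alpha_k$ is at least $1/(BN)$ away from all other decoder points.

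Quasi-uniform points, meaning those with bounded $\Delta_{\max}/\Delta_{\min}$ as assumed in [5], are regular. In asymptotic statements, $N\to\infty$ while $p$, $f$, the batch and the encoder points stay fixed.

## IV. Main Results

Two quantities describe the error of LeTCC. The first depends on the function and the data. Let $u_0$ be the natural cubic spline with $u_0(\alpha_k)=x_k$, and define
$$J_k=u_0'''(\alpha_k+)-u_0'''(\alpha_k-),\qquad c_k=Df(x_k)J_k.$$
The second is independent of the function and the data:
$$\sigma_k^2=\sup\Big\{v(\alpha_k)^2:\ v\in\mathcal H^2\text{ scalar},\ \int_\Omega (v'')^2+\frac1{|\mathcal F|\lambda_{\rm dec}}\sum_{t\in T}v(t)^2\le1\Big\}.\tag{3}$$
If $\lambda_{\rm dec}=0$, the sum is replaced by the constraint $v|_T=0$. If $|\mathcal F|<2$, we set $\sigma_k=0$. In kernel interpolation, $\sigma_k$ is known as the power function at $\alpha_k$.

**Theorem 1.** *Consider LeTCC with regular decoder points. Let $f$ be bounded on bounded sets and have an expansion of order $3$ at each $x_k$. Let $\lambda_{\rm enc},\lambda_{\rm dec}\ge0$ tend to zero at any speed, and put*
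$$\varepsilon_N=N^{-6}+\lambda_{\rm dec}^{3/2}+\lambda_{\rm enc}^2.$$
*Then, for each $k$,*
$$\mathrm E\big\|\hat f(x_k)-f(x_k)+(\sigma_k^2+K\lambda_{\rm enc})\,c_k\big\|^2=o(\varepsilon_N),\tag{4}$$
*and $\mathrm E(\sigma_k^2+K\lambda_{\rm enc})^2=\Theta(\varepsilon_N)$. Consequently,*
$$\mathrm E\,\mathcal L_{\mathcal F}=\frac1K\sum_{k=1}^K\|c_k\|^2\,\mathrm E(\sigma_k^2+K\lambda_{\rm enc})^2+o(\varepsilon_N).\tag{5}$$
*In particular, $\mathrm E\,\mathcal L_{\mathcal F}=\Theta(\varepsilon_N)$ if some $c_k\neq0$, and $\mathrm E\,\mathcal L_{\mathcal F}=o(\varepsilon_N)$ otherwise.*

For BACC, the corresponding quantities are
$$\gamma_k=\frac{\|g(1)-f(x_k)\|^2}{4(1-\alpha_k)^2}+\frac{\|g(-1)-f(x_k)\|^2}{4(1+\alpha_k)^2},\qquad\tau_k=\Big|\sum_i\frac{(-1)^i}{\alpha_k-t_i}\Big|^{-1},$$
with $\tau_k=0$ if $\alpha_k\in T$ or $T=\emptyset$.

**Theorem 2.** *Consider BACC with regular decoder points. Let $f$ be locally Lipschitz, and $C^2$ near each $x_k$. Then $\mathrm E\tau_k^2=\Theta(N^{-2})$ and*
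$$\mathrm E\,\mathcal L_{\mathcal F}=\frac1K\sum_{k=1}^K\gamma_k\,\mathrm E\tau_k^2+o(N^{-2}).\tag{6}$$
*In particular, $\mathrm E\,\mathcal L_{\mathcal F}=\Theta(N^{-2})$ if $f(x_1),\dots,f(x_K)$ are not all equal.*

The next theorem holds for finite $N$, and its constant does not depend on $p$, $K$ or the dimensions. For $g\in\mathcal H^2$, extend $g''$ by zero outside $\Omega$. We measure the smoothness of $g$ at $\alpha_k$ by
$$M_{s,k}^2=\inf_{Q\text{ affine}}\ \sup_{\rho>0}\ \rho^{3-2s}\int_{\alpha_k-\rho}^{\alpha_k+\rho}\|g''-Q\|^2.$$
The choices $Q=0$ and $Q=g''(\alpha_k)$ give
$$M_{3/2,k}\le\|g''\|_{L^2(\Omega)},\quad M_{2,k}\le\sqrt2\|g''\|_{L^\infty(\Omega)},\quad M_{3,k}\le\operatorname{Lip}_\Omega(g'')+\frac{\|g''\|_{L^\infty(\Omega)}}{1-|\alpha_k|}.\tag{7}$$

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\delta\in(0,1)$, take $\lambda_{\rm dec}=0$ in the case of BACC, and suppose that*
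$$h_\delta:=\Delta_{\max}\Big(1+\log_{1/p}\frac4\delta\Big)+\Big(\frac{N\Delta_{\max}\lambda_{\rm dec}}q\Big)^{1/4}\le\frac1{12}.$$

*(a) For the LeTCC decoder, any encoder with $g\in\mathcal H^2$, and any $s\in[3/2,4]$, with probability at least $1-\delta$,*
$$\mathcal L_{\mathcal F}\le\frac{C\,h_\delta^{2s}}K\sum_kM_{s,k}^2+\frac2K\sum_k\|g(\alpha_k)-f(x_k)\|^2.$$

*(b) For BACC with $g\in C^2(\Omega)$, with probability at least $1-\delta$,*
$$\mathcal L_{\mathcal F}\le C\Big(\frac{\Delta_{\max}}{q\,\Delta_{\min}}\Big)^2h_\delta^2\,\big(\|g'\|_{L^\infty(\Omega)}+\|g''\|_{L^\infty(\Omega)}\big)^2.$$

Under the hypotheses of [5], namely quasi-uniform points and $\lambda_{\rm dec}\le N^{-4}$, we have $h_\delta=\mathcal O((1+\log_{1/p}(4/\delta))/N)$. Part (a) with $s=3/2$ and part (b) thus replace the factor $\log_{1/p}(qN)+\delta^{-1/2}$ in both theorems of [5] by $1+\log_{1/p}(4/\delta)$. Larger values of $s$ also improve the power of $N$.

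**Corollary 1.** *Let the decoder points be regular, $\lambda_{\rm enc}=0$ and $\lambda_{\rm dec}\le N^{-4}$. Let $f$ be bounded on bounded sets.*

*(a) If $f$ has an expansion of order $s\in\{1,2\}$ at each input, then LeTCC has $\mathrm E\,\mathcal L_{\mathcal F}=o(N^{-2s})$. In particular, the rate is $o(N^{-4})$ for every twice differentiable $f$.*

*(b) Let $K\ge3$, and let $f$ be $C^3$ on an open set of full measure. For almost every batch with some $Df(x_k)\ne0$, LeTCC has $\mathrm E\,\mathcal L_{\mathcal F}=\Theta(N^{-6})$.*

*(c) If $f$ is $C^4$ near each input, then the BACC encoder combined with the LeTCC decoder has $\mathrm E\,\mathcal L_{\mathcal F}=\mathcal O(N^{-8})$.*

Part (b) covers ReLU networks. The pairing in part (c), with $\lambda_{\rm dec}=0$, is one of those proposed in [7].

**Remark 1.** Suppose that some $c_k\neq0$ in Theorem 1. The encoder and decoder contributions in (4) have the same sign, so they cannot cancel. Among smoothing parameters that tend to zero, the best rate is therefore $N^{-6}$, even for analytic $f$. It is attained exactly when $\lambda_{\rm dec}=\mathcal O(N^{-4})$ and $\lambda_{\rm enc}=\mathcal O(N^{-3})$. Our lower bounds concern these two schemes. They are not converses for arbitrary codes.

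Chebyshev points are not quasi-uniform, and [5] treats them under the stronger condition $\lambda_{\rm dec}\le N^{-6}$. That condition is unnecessary here.

**Corollary 2.** *The points $\beta_n=-\cos\frac{(n-1)\pi}{N-1}$ are regular for any fixed encoder points in $(-1,1)$. Hence Theorems 1 and 2 and Corollary 1 apply to them.*

Finally, the sixth-power upper bound persists when the batch grows with $N$.

**Corollary 3.** *Consider LeTCC with $\alpha_k=-1+(2k-1)/K$, $\|x_k\|\le1$ and $\lambda_{\rm enc}=0$. Let $f\in C^3$ have derivatives of orders $1,2,3$ bounded by $\nu$ in operator norm. If $h_\delta\le1/12$, then with probability at least $1-\delta$,*
$$\mathcal L_{\mathcal F}\le C\nu^2(Kh_\delta)^6,$$
*where $C$ is absolute.*

## V. Proof Sketch

The analysis in [5] bounds the error uniformly on $\Omega$, so it is governed by the longest run of stragglers. The loss, however, involves only the points $\alpha_k$. To each such point $\alpha$ we attach a random local scale $H$, which tolerates longer runs farther from $\alpha$. Every fixed moment of $H$ is of order $N^{-1}+\lambda_{\rm dec}^{1/4}$, with no logarithm.

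**(I) The error of LeTCC:** The decoding error at $\alpha$ equals $\int g''G''$, where $G$ represents evaluation at $\alpha$ for the quadratic form in (3). An energy argument shows that $G''$ is concentrated within a few multiples of $H$ from $\alpha$. Cubic polynomials are therefore reproduced up to a negligible error.

Near $\alpha=\alpha_k$, the function $g$ is a cubic polynomial plus $c_k|t-\alpha|^3/12$, up to smaller terms. The fourth derivative of $|t-\alpha|^3/12$ is a unit point mass at $\alpha$. Its decoding error is thus $G(\alpha)=\sigma_k^2$ to leading order. Smoothing the encoder moves $u_{\rm enc}(\alpha_k)$ by about $-K\lambda_{\rm enc}J_k$, which gives the other term in (4).

**(II) The error of BACC:** The error at $\alpha$ is $\tau_k$ times an alternating sum of divided differences. We express this sum through the parity of the number of survivors between $\alpha$ and a moving point. The parity decorrelates over any fixed distance, so only two endpoint terms remain. Their signs are asymptotically uncorrelated, even after weighting by $\tau_k^2$, and this gives $\gamma_k$.

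## Appendix A. Formal Proofs

We fix $k$ and write $\alpha,\sigma,\tau$ for $\alpha_k,\sigma_k,\tau_k$. We also write $\Delta=\Delta_{\max}\ge1/N$ and $\lambda=\lambda_{\rm dec}$, with $\lambda=0$ for BACC.

The constants $C,c>0$ are absolute in Lemmas 1 and 2 and in the proofs of Theorem 3 and Corollary 3. Elsewhere they may depend on $p,B,r_0,f$, the batch and the encoder points. They never depend on $N$, $\mathcal F$ or the smoothing parameters.

### A. Proof of Theorem 1

**Step 1: The local scale.** Put
$$H_0=6\Delta+(N\Delta\lambda/q)^{1/4},$$
and assume $H_0\le1$. An interval in $\Omega$ of length $L$ is *good* if $L\ge H_0$ and the interior of each of its two outer thirds contains more than $qL/(24\Delta)$ survivors. Let $\mathcal E$ be the event that $\Omega$ is good.

For a scale $H>0$, define the windows
$$W_j^\pm=\{\alpha\pm y:\ (j-1)^2H<y\le j^2H\},\qquad j\ge1.$$
A scale in $\{H_0,2H_0,4H_0,\dots\}\cap(0,1]$ is *admissible* if all its windows that are contained in $\Omega$ are good. From now on, $H=H_\alpha$ is the least admissible scale, or $3$ if there is none. On $\mathcal E$, two properties hold:

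- **(G1)** Every window contained in $\Omega$ is good.
- **(G2)** The interval $[\alpha-H,\alpha+H]$ contains a good interval of length at least $2H/3$.

Indeed, if $H\le1$, then one of $W_1^\pm$ lies in $\Omega$. If $H=3$, then (G1) is vacuous and $\Omega$ serves for (G2).

**Lemma 1.** *We have $\Pr(\mathcal E^c)\le2p^{1/(12\Delta)}$, and $\|H\|_r\le H_0+Cr\Delta/\ln(1/p)$ for all $r\ge1$.*

*Proof.* Writing $p=e^{-2y}$ gives $p^{1/q-1/2}=e^{-y\coth y}\le1/e$. Since $q\le2(1-\sqrt p)$, it follows that $p+qp^{1/q}\le\sqrt p$. For $X\sim\mathrm{Bin}(n,q)$, Markov's inequality applied to $p^{X/q}$ now gives
$$\Pr(X\le qn/4)\le p^{-n/4}(p+qp^{1/q})^n\le p^{n/4}.$$
An open third of an interval in $\Omega$ of length $L\ge H_0$ contains at least $L/(3\Delta)-1\ge L/(6\Delta)$ decoder points. The interval thus fails to be good with probability at most $2p^{L/(24\Delta)}$. Taking $L=2$ proves the first claim.

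Let $H_0\le x<3$. The largest candidate scale $H'\le\min(x,1)$ satisfies $H'\ge x/6$. If $H>x$, then $H'$ is not admissible. With $z=p^{H'/(24\Delta)}$, a union bound gives
$$\Pr(H>x)\le\min\Big\{1,\ 4\sum_{j\ge1}z^{2j-1}\Big\}\le8z\le8e^{-x/b},\qquad b=\frac{144\Delta}{\ln(1/p)}.$$
The final bound is trivially true for $x\ge3$. Integrating it gives $\mathrm E(H-H_0)^r\le8\,\Gamma(r+1)b^r$, which proves the second claim. ∎

**Step 2: Representing and localizing the error.** Let $|\mathcal F|\ge2$. For $\lambda>0$, put $w=1/(|\mathcal F|\lambda)$, and for an interval $I$ define the energy
$$\mathcal A_I(v)=\int_I(v'')^2+w\sum_{t\in T\cap I}v(t)^2.$$
Let $\mathcal V$ be the scalar space $\mathcal H^2$. For $\lambda=0$, omit all terms containing $w$ and restrict $\mathcal V$ to the functions that vanish on $T$.

Since there are two survivors, $\mathcal A_\Omega$ is a squared Hilbert norm on $\mathcal V$, equivalent to the Sobolev norm. Denote its inner product by $\langle\cdot,\cdot\rangle$. Let $G\in\mathcal V$ satisfy $\langle G,v\rangle=v(\alpha)$ for all $v\in\mathcal V$. By (3),
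$$\sigma^2=\mathcal A_\Omega(G)=G(\alpha).$$

Let $Sv$ be the decoder fitted to the values of $v$ on $T$, and write $Sv(\alpha)=\sum_{t\in T}\ell_tv(t)$. For $v\in\mathcal H^2$, we have $v-Sv\in\mathcal V$. The optimality condition for (2) reads $\langle v-Sv,\varphi\rangle=\int_\Omega v''\varphi''$ for all $\varphi\in\mathcal V$. Taking $\varphi=G$ yields
$$v(\alpha)-Sv(\alpha)=\int_\Omega v''G''.\tag{8}$$
This holds componentwise for vector functions. When $\lambda>0$, comparing (8) with $v(\alpha)=\langle G,v\rangle$ also gives $\ell_t=wG(t)$.

**Lemma 2.** *There is an absolute $\theta\in(0,1)$ such that the following holds on $\mathcal E$. We have $\sigma^2\le CH^3$, and $G$ has a compactly supported extension $\tilde G\in\mathcal H^2(\mathbb R)$ with*
$$\mathcal A_{W_j^\pm}(\tilde G)\le C\theta^{2j}H^3\qquad(j\ge1).\tag{9}$$

*Proof.* First extend $G$ to a $C^1$ function that is affine on each side of $\Omega$. Suppose that a bounded interval $I\subset\mathbb R$ contains a good interval of length $L$. By averaging, each outer third of the good interval contains a survivor $t$ with
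$$G(t)^2\le\frac{24\Delta}{qL}\,N\lambda\,\mathcal A_I(G)\le24L^3\mathcal A_I(G).$$
This is also true when $\lambda=0$, since then $G(t)=0$. The two survivors are at least $L/3$ apart. By the mean value theorem, $|G'|^2\le CL\,\mathcal A_I(G)$ at some point between them. Integrating $G''$ twice and using Cauchy–Schwarz, we obtain
$$\sup_I|G|^2+|I|^2\sup_I|G'|^2\le C|I|^3\mathcal A_I(G).\tag{10}$$
By (G2), this gives $\sigma^4=G(\alpha)^2\le CH^3\sigma^2$, which is the first claim.

We prove (9) to the right of $\alpha$, as the left side is symmetric. Let $j_*\ge0$ be the number of right windows contained in $\Omega$, and put $E_j=\mathcal A_{(\alpha+j^2H,\infty)}(G)$. For $1\le j\le j_*$, choose a smooth $\chi$ that rises from $0$ to $1$ across $W_j^+$, with $|\chi^{(i)}|\le C|W_j^+|^{-i}$ for $i=1,2$. Since $\langle G,\chi G\rangle=\chi(\alpha)G(\alpha)=0$,
$$E_j\le\int\chi\,(G'')^2+w\sum_{t\in T}\chi(t)G(t)^2=-\int_{W_j^+}G''(2\chi'G'+\chi''G)\le C(E_{j-1}-E_j).$$
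The last step uses (G1) and (10) with $I=W_j^+$. Set $\theta^2=C/(C+1)$. Then $E_j\le\theta^{2j}\sigma^2$ for $j\le j_*$. Since $\mathcal A_{W_j^+}(G)\le E_{j-1}$, the bound (9) holds for $G$ when $j\le j_*+1$.

The window $W_{j_*+2}^+$ lies outside $\Omega$. Define $\tilde G$ by multiplying $G$ by a cutoff of the same kind that falls from $1$ to $0$ across this window. It remains to bound the energy of $\tilde G$ there.

- If $j_*\ge1$, apply (10) to $W_{j_*}^+\cup W_{j_*+1}^+\cup W_{j_*+2}^+$. The energy is at most $CE_{j_*-1}$.
- If $j_*=0$, apply (10) to $[\alpha-4H,\alpha+4H]$, using (G2). The energy is at most $C\sigma^2$.

Both bounds give (9), and $\tilde G$ vanishes on all later windows. ∎

**Step 3: The decoder weights.** Now assume that the points are regular and $\lambda\to0$. Put $h=N^{-1}+\lambda^{1/4}$. For large $N$ we have $h\le H_0\le Ch\le1$, so Lemma 1 gives
$$\Pr(\mathcal E^c)\le2e^{-cN},\qquad\|H\|_r\le C_rh.\tag{11}$$
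Define $\Lambda_s=\sum_{t\in T}|\ell_t|\,|t-\alpha|^s$, with $\Lambda_0=\sum_t|\ell_t|$. Set $\Lambda_s=0$ if $|\mathcal F|<2$.

**Lemma 3.** *For large $N$, we have $\sigma,\Lambda_0\le N^C$ for every $\mathcal F$. Moreover, $\|\Lambda_s\|_2\le Ch^s$ for $0\le s\le4$, and $\mathrm E\sigma^4=\Theta(h^6)$.*

*Proof.* Every survivor satisfies $G(t)^2\le N\lambda\sigma^2\le N\sigma^2$. Applying the mean value theorem to two survivors, as in the proof of (10), gives $\sigma^2=G(\alpha)\le C\sqrt N\sigma/\Delta_{\min}$. Hence $\sigma\le CN^{5/2}$.

Fix a smooth bump $\psi$ supported in $(-1,1)$, with $0\le\psi\le1$ and $\psi(0)=1$. For $t\in T$, put $\rho_t=1/(BN)$ if $|t-\alpha|\le r_0$, and $\rho_t=1/(BN^2)$ otherwise. The function $\psi((\cdot-t)/\rho_t)$ vanishes at all other survivors. Applying (8) to it gives
$$|\ell_t|\le\mathbf 1\{|t-\alpha|<\rho_t\}+C\rho_t^{-3/2}\|G''\|_{L^2(\Omega\cap(t-\rho_t,t+\rho_t))}.\tag{12}$$
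In particular, $\Lambda_0\le N^C$.

Next, work on $\mathcal E$. Let $T_j$ be the set of survivors in $W_j^+\cup W_j^-$, with a survivor at $\alpha$ counted in $T_1$. Regularity gives
$$|T_j|\le CNj^2H,\qquad\rho_t^{-1}\le CN^2j^2H\quad(t\in T_j).$$
For $j^2H\le r_0$, these follow from the local separation and $NH\ge1$. For $j^2H>r_0$, they follow from $|T_j|\le N$ and $\rho_t^{-1}\le BN^2$.

Suppose that $\lambda\le N^{-4}$. Since $\rho_t\le H$, the interval in (12) meets only windows whose index is within one of $j$, and the indicator vanishes for $j\ge2$. Thus (9) gives
$$\sum_{t\in T_j}|\ell_t|\le Cj^5\theta^j(NH)^4\le Cj^5\theta^j(H/h)^4.$$
Suppose instead that $\lambda>N^{-4}$. On $\mathcal E$ we have $|\mathcal F|\ge cN$. The identity $\ell_t=wG(t)$, Cauchy–Schwarz and Lemma 2 give
$$\sum_{t\in T_j}|\ell_t|\le C(w|T_j|)^{1/2}\theta^jH^{3/2}\le Cj\theta^jH^2\lambda^{-1/2}\le Cj\theta^j(H/h)^2.$$
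In either case, multiplying by $(j^2H)^s$ and summing gives $\Lambda_s\le CH^s(H/h)^4$ on $\mathcal E$. We also have $\sigma^4\le CH^6$ there. Now (11) and the polynomial bounds on $\mathcal E^c$ give $\|\Lambda_s\|_2\le Ch^s$ and $\mathrm E\sigma^4\le Ch^6$.

For the lower bound, let $v=\psi((\cdot-\alpha)/h)$. Its support contains at most $CNh$ decoder points.

- If $\lambda\le N^{-4}$, this number is bounded. With probability at least $p^C$, all these servers straggle, and then $v\in\mathcal V$ and $\mathcal A_\Omega(v)\le Ch^{-3}$.
- If $\lambda>N^{-4}$, then on $\mathcal E$ we have $\mathcal A_\Omega(v)\le Ch^{-3}+Ch/\lambda\le Ch^{-3}$.

In both cases, with probability bounded away from zero, $\mathcal E$ holds and $\sigma^2\ge1/\mathcal A_\Omega(v)\ge ch^3$. ∎

**Step 4: The leading term.** Let $P$ be a vector polynomial of degree at most three, let $a\in\mathbb R^m$, and put $v(t)=P(t)+a|t-\alpha|^3/12$. Two integrations by parts give
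$$\int_{\mathbb R}v''\tilde G''=a\,\tilde G(\alpha)=a\sigma^2.$$
Outside $\Omega$ we have $|t-\alpha|\ge r_0$, so $\|v''(t)\|\le C|t-\alpha|^2$ there. By (9) and Cauchy–Schwarz, $\int_{\mathbb R}|t-\alpha|^2|\tilde G''|\le CH^4$. Hence (8) gives, on $\mathcal E$,
$$Sv(\alpha)=P(\alpha)-a\sigma^2+\mathcal O(H^4).\tag{13}$$
The bound is uniform when $a$ and the coefficients of $P$ are bounded.

Write $\mu=\lambda_{\rm enc}$. Let $u_\mu$ be the encoder, and let $J_{i,\mu}$ be the jump of $u_\mu'''$ at $\alpha_i$. Integration by parts gives $\int_\Omega u_\mu''\varphi''=\sum_iJ_{i,\mu}\varphi(\alpha_i)$ for scalar $\varphi\in\mathcal H^2$. The optimality condition for the encoder is therefore
$$u_\mu(\alpha_i)+K\mu J_{i,\mu}=x_i\qquad(i\in[K]).\tag{14}$$
A natural spline, and hence its jumps, depends linearly on its values at the knots. So (14) is an $\mathcal O(\mu)$ perturbation of the identity system for these values. It follows that $u_\mu=u_0+\mathcal O(\mu)$ in the finite-dimensional space of natural splines. In particular,
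$$J_{k,\mu}=J_k+\mathcal O(\mu),\qquad\|u_\mu(t)-x_k\|\le C(|t-\alpha|+\mu).\tag{15}$$

Let $\Pi$ be the expansion of $f$ at $x_k$. The function $\Pi\circ u_\mu$ is $C^2$ and piecewise polynomial, with bounded coefficients. By the chain rule, its third derivative jumps at $\alpha$ by
$$a_\mu=D\Pi(u_\mu(\alpha))J_{k,\mu}=c_k+\mathcal O(\mu).$$
Hence, uniformly on $\Omega$,
$$\Pi(u_\mu(t))=P_\mu(t)+a_\mu\frac{|t-\alpha|^3}{12}+\mathcal O(|t-\alpha|^4),$$
where $P_\mu$ is a cubic with bounded coefficients. By (14) and (15),
$$P_\mu(\alpha)=\Pi(u_\mu(\alpha))=f(x_k)-K\mu c_k+\mathcal O(\mu^2).\tag{16}$$

The curves $u_\mu$ stay in a fixed bounded set. For every $\eta>0$, the hypotheses on $f$ give
$$\|f(x)-\Pi(x)\|\le\eta\|x-x_k\|^3+C_\eta\|x-x_k\|^4$$
on that set. Using (15), we can thus write $g=P_\mu+a_\mu|t-\alpha|^3/12+R$, with
$$\|R(t)\|\le C\eta|t-\alpha|^3+C_\eta(|t-\alpha|^4+\mu^3).$$
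Lemma 3 gives $\|SR(\alpha)\|_2\le C\eta h^3+C_\eta(h^4+\mu^3)$. Since $\eta$ is arbitrary, this is $o(h^3+\mu)$.

Combine this estimate with (11), (13), (16) and $\|\sigma^2\|_2\le Ch^3$. The event $\mathcal E^c$ contributes at most $N^Ce^{-cN}$ by Lemma 3. We obtain
$$\big\|\hat f(x_k)-f(x_k)+(\sigma^2+K\mu)c_k\big\|_2=o(h^3+\mu).$$
Since $(h^3+\mu)^2=\Theta(\varepsilon_N)$, this is (4). Both $\sigma^2$ and $\mu$ are nonnegative, so Lemma 3 gives $\mathrm E(\sigma^2+K\mu)^2=\Theta(\varepsilon_N)$. Expanding the square and applying Cauchy–Schwarz gives (5). ∎

### B. Proof of Theorem 2

**Step 1: An exact formula.** The encoder is smooth, so $g$ is Lipschitz on $\Omega$ and $C^2$ near $\alpha$. Therefore
$$\phi(t)=\frac{g(t)-g(\alpha)}{t-\alpha}$$
extends to a Lipschitz function on $\Omega$. For real $t$, count the survivors in $(\alpha,t]$ if $t\ge\alpha$, and in $[t,\alpha)$ otherwise. Put $\xi(t)=1$ if the count is odd, and $\xi(t)=-1$ if it is even. Let $U=\{t\in\mathbb R:\xi(t)=1\}$.

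Suppose that $T\ne\emptyset$ and $\alpha\notin T$. Let $a_1<a_2<\cdots$ and $b_1<b_2<\cdots$ be the distances from $\alpha$ to the survivors on its left and right. Up to sign, the decoder's denominator in (1) at $\alpha$ is
$$\frac1\tau=\sum_j\frac{(-1)^{j-1}}{a_j}+\sum_j\frac{(-1)^{j-1}}{b_j}=\int_U\frac{dt}{(t-\alpha)^2}.\tag{17}$$
Subtracting $g(\alpha)=f(x_k)$ in (1) shows that the error is $\tau$ times
$$\sum_j(-1)^{j-1}\phi(\alpha+b_j)-\sum_j(-1)^{j-1}\phi(\alpha-a_j)=\mathbf 1_U(1)\phi(1)-\mathbf 1_U(-1)\phi(-1)-\int_{U\cap\Omega}\phi'.$$
Now use $\mathbf 1_U=(1+\xi)/2$ and $\int_\Omega\phi'=\phi(1)-\phi(-1)$. This gives
$$\hat f(x_k)-f(x_k)=\frac\tau2\big(\xi(1)\phi(1)-\xi(-1)\phi(-1)-Z\big),\qquad Z=\int_\Omega\xi\phi'.\tag{18}$$
The formula also holds when $\alpha\in T$, since both sides then vanish.

**Step 2: The size of $\tau$.** Suppose that $\tau>0$. A survivor at distance at least $\zeta$ from all other survivors is an endpoint of an open interval of length $\zeta$ contained in $U$. No point lies in more than two of these intervals.

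On $\mathcal E$, (G2) supplies at least $qH/(18\Delta)$ survivors within $H$ of $\alpha$. Suppose that each is at least $\zeta\le H$ away from all other survivors. Then $U\cap[\alpha-2H,\alpha+2H]$ has measure at least $qH\zeta/(36\Delta)$, and (17) gives
$$\tau\le\frac{144\,\Delta H}{q\,\zeta}.\tag{19}$$
The choice $\zeta=\Delta_{\min}$ is always allowed.

For regular points, take $\zeta=1/(BN)$ if $H\le r_0$, and $\zeta=1/(BN^2)$ otherwise. In both cases, $N\tau\le C(NH)^2$ on $\mathcal E$. On $\mathcal E^c$, a single survivor gives $\tau\le16/\Delta_{\min}\le CN^2$. Thus (11) yields
$$\|\tau\|_r\le C_r/N\qquad(r\ge1).\tag{20}$$
With probability at least $p^{2B+1}-p^N$, there is a survivor, but none within $1/N$ of $\alpha$. Then (17) gives $1/\tau\le2N$. Hence $\mathrm E\tau^2=\Theta(N^{-2})$.

**Step 3: Decorrelation.** For distinct $t,t'\in\Omega$, the product $\xi(t)\xi(t')$ is a product of independent signs, each with mean $p-q$. The number of factors tends to infinity, because $\Delta\to0$. Since $|p-q|<1$, we get $\mathrm E[\xi(t)\xi(t')]\to0$. Dominated convergence then gives $\mathrm E\|Z\|^2\to0$.

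The vector $Z$ is bounded, and $\mathrm E[\tau^2\|Z\|]=o(N^{-2})$ by (20) and Cauchy–Schwarz. Also, $\xi(1)\xi(-1)=(-1)^{|\mathcal F|}$ whenever $\tau>0$. Squaring (18), and noting that $T=\emptyset$ has probability $p^N$, we obtain
$$\mathrm E\|\hat f(x_k)-f(x_k)\|^2=\gamma_k\mathrm E\tau^2-\tfrac12\,\phi(1)^{\mathsf T}\phi(-1)\,\mathrm E\big[(-1)^{|\mathcal F|}\tau^2\big]+o(N^{-2}).\tag{21}$$

To bound the middle term, define
$$\frac1{\hat\tau}=1+\int_{U\cap[\alpha-r_0,\alpha+r_0]}\frac{dt}{(t-\alpha)^2},$$
with $\hat\tau=0$ if $\alpha\in T$. Then $\hat\tau\le1$, and $|1/\tau-1/\hat\tau|\le1+2/r_0$ whenever $\tau>0$. In that case $\hat\tau\le C\tau$ and $|\tau^2-\hat\tau^2|\le C\tau^3$. By (20),
$$\mathrm E|\tau^2-\hat\tau^2|\le CN^{-3}+p^N.$$
The variable $\hat\tau$ is independent of the servers whose points lie outside $[\alpha-r_0,\alpha+r_0]$, and there are at least $cN$ of them. Hence $|\mathrm E[(-1)^{|\mathcal F|}\hat\tau^2]|\le|p-q|^{cN}$. The middle term of (21) is therefore $\mathcal O(N^{-3})$, and averaging over $k$ proves (6).

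Finally, if the values $f(x_k)$ are not all equal, one of them differs from $g(1)$. The corresponding $\gamma_k$ is positive. ∎

### C. Proof of Theorem 3

The assumption $h_\delta\le1/12$ gives $H_0\le6h_\delta\le1$. By Lemma 1, it also gives $\Pr(\mathcal E^c)\le\delta/2$.

(a) Since $\tilde G$ has compact support, $\int_{\mathbb R}Q\tilde G''=0$ for every affine $Q$. By (8), the decoding error on $\mathcal E$ equals $\int_{\mathbb R}(g''-Q)\tilde G''$. Apply Cauchy–Schwarz on each window, use (9), and take the infimum over $Q$:
$$\|g(\alpha)-Sg(\alpha)\|\le CM_{s,k}\sum_{j\ge1}(j^2H)^{s-3/2}\theta^jH^{3/2}\le CM_{s,k}H^s.\tag{22}$$
Put $Y=\mathbf 1_{\mathcal E}\,K^{-1}\sum_k\|g(\alpha_k)-Sg(\alpha_k)\|^2$ and $r=\ln(4/\delta)>1$. Minkowski's inequality and Lemma 1 give
$$\|Y\|_r\le\frac CK\sum_kM_{s,k}^2\|H_{\alpha_k}\|_{2sr}^{2s}\le\frac{Ch_\delta^{2s}}K\sum_kM_{s,k}^2.$$
By Markov's inequality, $\Pr(Y>e\|Y\|_r)\le e^{-r}=\delta/4$. On $\mathcal E$, the decomposition of [4] gives
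$$\mathcal L_{\mathcal F}\le2Y+\frac2K\sum_k\|g(\alpha_k)-f(x_k)\|^2.$$
This proves (a).

(b) Formulas (18) and (19) do not use regularity. Taylor's formula gives $\|\phi\|\le\|g'\|_{L^\infty}$ and $\|\phi'\|\le\frac12\|g''\|_{L^\infty}$. Taking $\zeta=\Delta_{\min}$, we obtain on $\mathcal E$
$$\|\hat f(x_k)-f(x_k)\|\le C\frac{\Delta}{q\Delta_{\min}}\big(\|g'\|_{L^\infty}+\|g''\|_{L^\infty}\big)H_{\alpha_k}.$$
The moment argument of part (a), with this bound in place of (22), completes the proof. ∎

### D. Proof of Corollary 1

Here $h=\Theta(1/N)$ and $g(\alpha)=f(x_k)$. As before, $\mathcal E^c$ contributes at most $N^Ce^{-cN}$.

(a) The encoder is $C^2$, so $g$ has an expansion $P$ of order $s$ at $\alpha$. Since $g$ is bounded, for every $\eta>0$ we have
$$\|g(t)-P(t)\|\le\eta|t-\alpha|^s+C_\eta|t-\alpha|^{s+1}\qquad(t\in\Omega).$$
Apply (13) with $a=0$ to $P$, and Lemma 3 to $g-P$. This gives $\|Sg(\alpha)-g(\alpha)\|_2=o(h^s)$.

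(b) Write $J_k=\sum_iA_{ki}x_i$, where the scalars $A_{ki}$ depend only on the encoder points. Constant data give no jumps, so $\sum_iA_{ki}=0$. Let $v$ be the natural spline equal to $1$ at $\alpha_k$ and $0$ at the other knots. It is not affine when $K\ge3$, so $A_{kk}=\int(v'')^2>0$. Hence $A_{ki}\ne0$ for some $i\ne k$.

Fix all inputs except $x_i$, and suppose that $Df(x_k)\neq0$. The equation $c_k=0$ then confines $x_i$ to a proper affine subspace. By Fubini's theorem, the batches with $Df(x_k)\ne0$ and $c_k=0$ form a null set. Almost every batch also has all its inputs in the open set where $f$ is $C^3$. Theorem 1 now applies.

(c) The Berrut encoder is smooth, so $g=P+\mathcal O(|t-\alpha|^4)$ on $\Omega$ for a cubic $P$. Equation (13) and Lemma 3 give $\|Sg(\alpha)-g(\alpha)\|_2=\mathcal O(h^4)$. ∎

### E. Proof of Corollary 2

For $1\le n<N$,
$$\beta_{n+1}-\beta_n=2\sin\frac{(2n-1)\pi}{2(N-1)}\,\sin\frac{\pi}{2(N-1)}.$$
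This lies between $2/(N-1)^2$ and $\pi/(N-1)$. If $\beta_n$ or $\beta_{n+1}$ lies in a fixed compact subset of $(-1,1)$, then the first sine is bounded away from zero for large $N$. The gap is then at least $c/N$. These are the regularity conditions. ∎

### F. Proof of Corollary 3

Put $z_k=u_0''(\alpha_k)$, so that $z_1=z_K=0$. Continuity of $u_0'$ at the interior knots gives
$$z_{k-1}+4z_k+z_{k+1}=\tfrac32K^2(x_{k-1}-2x_k+x_{k+1}).$$
At an index that maximizes $\|z_k\|$, this yields $\max_k\|z_k\|\le3K^2$. The function $u_0''$ is piecewise linear with knot spacing $2/K$, and the secant slopes of $u_0$ between knots have norm at most $K$. Hence $\|u_0^{(i)}\|_{L^\infty}\le CK^i$ for $i=1,2,3$.

The chain rule gives $\|g''\|_{L^\infty}\le C\nu K^2$ and $\operatorname{Lip}_\Omega(g'')\le C\nu K^3$. Since $1-|\alpha_k|\ge1/K$, (7) gives $M_{3,k}\le C\nu K^3$. The claim follows from Theorem 3(a) with $s=3$. ∎
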